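# Transfer Meta-Learning: Sharp Information-Theoretic Bounds and the Minimax Cost of Meta-Environment Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *transfer meta-learning*, an inductive bias is learned from $N$ tasks with $M$ samples each, and is deployed in a task environment that may differ from the one that supplied the data. Jose, Simeone and Durisi bounded the resulting *transfer meta-generalization gap* through the square root of a KL divergence between the environments. This paper strengthens their result in two ways. First, under the same assumptions, we prove a bound that is never larger than theirs and can be smaller by an unbounded factor. For every pair of environments with a nonatomic target, its environment-level part is optimal up to a universal constant. Second, for bounded losses, we determine the minimax *transfer excess meta-risk* up to universal constants, for all numbers of source and target tasks. With source tasks only, divergence $d\le1$ and hyperparameter complexity $C$, the environment-level cost falls from $\sqrt{d+C/N}$ to $\sqrt{(d+C/N)/M}+d\min\{1,\sqrt{C/M}\}$. The new rate is attained by aggregating base learners. We show that no rule that only selects a base learner can improve on the old rate.

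## I. Introduction

A learner that sees few examples depends on choices made before the data arrive, such as a prior or an initialization. Meta-learning makes these choices from the data of related tasks, modelled as draws from a *task environment* [2]. The tasks available for meta-training, however, need not be representative of those met after deployment.

Jose, Simeone and Durisi [1] formalized this situation as *transfer meta-learning*. Their main theorem bounds the average difference between the test loss in the *target* environment and the meta-training loss. Each task from the *source* environment contributes $\sqrt{2\sigma^2(D(P\|P')+I)}$. Here $P$ and $P'$ are the laws of a task's data set in the two environments, $I$ is the mutual information (MI) between that data set and the hyperparameter, and $\sigma^2$ is a sub-Gaussian parameter. The divergence term does not vanish as data accumulate, and it carries over to their bound on the excess meta-risk.

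We ask two questions. Is the square root of the KL divergence the right measure of the effect of the shift on the gap? And how much of this effect must a well-designed learner pay in excess meta-risk? We answer both with matching upper and lower bounds.

### A. Related Work

The bound of [1] builds on the MI bounds of [3], [4]. For single-task transfer, KL, total variation and Wasserstein bounds appear in [5], and loss-specific rate-distortion refinements in [6]. The work closest to our first result is [7], which interpolates between an $f$-divergence and an integral probability metric through an intermediate distribution. We borrow that device. The explicit total variation and Wasserstein bounds in [7] require bounded or Lipschitz losses, whereas we add nothing to the assumptions of [1].

Our shift measure comes from the classical duality between the spaces $\exp(L^2)$ and $L\sqrt{\log L}$ [8]. Orlicz norms have been used for generalization bounds in [9], [10]. Our contribution here is to separate such a measure from the Shannon MI, and to prove a converse for each pair of environments.

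Without shift, the meta-learning bounds of [11], [12] use conditional information measures, a refinement that we do not pursue. A bound on the gap in which the divergence is divided by $M$ is stated in [13, Thm. 1]. Section V shows that it cannot hold in the present sampling model.

For the excess meta-risk without shift, standard analyses give an environment-level term of order $\sqrt{C/N}$ [14], [15]. Riou, Alquier and Chérief-Abdellatif [16] reduce it to $C/N$ for Gibbs base learners, and $\sqrt{C/(NM)}$ is known under task diversity [17]. Online multitask algorithms also spread the cost $C$ over all $NM$ samples [18], and we do not claim that idea. A Wasserstein bound under task shift is given for in-context learning in [19]. To our knowledge, the minimax dependence on the shift has not been determined before.

Our algorithm is assembled from known parts. It uses iProd [20] within tasks, the Soft-Bayes update [21] across tasks, and online-to-batch conversion [22]. Its analysis draws on specialists [23] and on the bound of Barron and Cover [24] for a portfolio optimized under the wrong distribution. The new step is to find pieces of the target environment as randomly thinned subsequences of the meta-training stream, without knowing any likelihood ratio.

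### B. Main Contributions

1. We prove a bound on the average transfer meta-generalization gap that contains [1, Thm. III.1] as a special case (Theorem III.1). Its environment-level part is tight within a factor of 20 (Theorem III.2).
2. We introduce *soft-Bayes meta-aggregation* (SBMA) and bound its excess meta-risk for an arbitrary target environment (Theorem IV.1).
3. We determine the minimax excess meta-risk, with no logarithmic gap, and show that SBMA attains it. Selection rules, including both algorithms of [1], do not (Theorem IV.3).

### C. Notation

All spaces are standard Borel and logarithms are natural. We write $D(\cdot\|\cdot)$ for the KL divergence, $\mathrm{kl}(\cdot\|\cdot)$ for its Bernoulli version, and $\mathrm{TV}\in[0,1]$ for total variation. A variable $X$ is $\sigma^2$-sub-Gaussian if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. We often use the Donsker–Varadhan inequality

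$$\mathbb E_J[f]\le D(J\|Q)+\log\mathbb E_Q[e^f].\tag{1}$$

## II. Problem Formulation

We use the model of [1]. A task $\tau$ has data distribution $P_{Z|\tau}$ and produces a data set $Y=(Z_1,\dots,Z_M)\sim P_{Z|\tau}^M$. Tasks follow $P_T$ in the source environment and $P'_T$ in the target environment. The corresponding marginal laws of $Y$ are $P$ and $P'$. The meta-training set $Y_{1:N}$ consists of $N=n+n'$ independent data sets, the first $n$ drawn from $P$ and the last $n'$ from $P'$.

For a loss $l(w,z)\ge0$, let $L_g(w|\tau)=\mathbb E_{P_{Z|\tau}}[l(w,Z)]$. A hyperparameter $u\in\mathcal U$ specifies a *base learner* $P_{W|Y,u}$. Its training loss on $y=(z_1,\dots,z_M)$ is

$$L_t(u|y)=\mathbb E_{P_{W|y,u}}\Big[\frac1M\sum_{j=1}^M l(W,z_j)\Big].$$

Its average test and training losses in the target environment are

$$\mathcal L'_g(u)=\mathbb E_{P'_TP^M_{Z|T}P_{W|Y,u}}[L_g(W|T)],\qquad \mathcal L'_{g,t}(u)=\mathbb E_{P'}[L_t(u|Y)].$$

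A *meta-learner* is a kernel $P_{U|Y_{1:N}}$, with output marginal $P_U$. Given $\alpha\in[0,1]$, put $\alpha_i=\alpha/n$ for $i\le n$ and $\alpha_i=(1-\alpha)/n'$ for $i>n$. When these weights are used, an empty group must have total weight zero. The *meta-training loss* and the *average transfer meta-generalization gap* are

$$\mathcal L_t(u|Y_{1:N})=\sum_{i=1}^N\alpha_iL_t(u|Y_i),\qquad \Delta=\mathbb E\big[\mathcal L'_g(U)-\mathcal L_t(U|Y_{1:N})\big].$$

## III. Information-Theoretic Analysis of the Transfer Meta-Generalization Gap

This section treats arbitrary base learners and meta-learners. We give a change-of-measure inequality, then the resulting bound on the gap, and finally its converse.

### A. Assumptions and a Change-of-Measure Inequality

The following assumption covers both sets of conditions used in [1]. Let $P_{W|\tau}$ be the law of $W$ under $P_UP^M_{Z|\tau}P_{W|Y,U}$.

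**Assumption III.1.**

(a) For each $\tau$, either $l(W,Z)$ is $\delta_\tau^2$-sub-Gaussian under $P_{W|\tau}\times P_{Z|\tau}$, or $l(w,Z)$ is so under $P_{Z|\tau}$ for every $w$.

(b) Either $L_t(U|Y)$ is $\sigma^2$-sub-Gaussian under $P'\times P_U$, or $L_t(u|Y)$ is so under $P'$ for every $u$.

(c) $P\ll P'$.

Under (a), it is proved in [1, Apps. B and D] that

$$\big|\mathbb E[\mathcal L'_g(U)-\mathcal L'_{g,t}(U)]\big|\le B_{\rm task}:=\mathbb E_{\tau\sim P'_T}\Big[\frac1M\sum_{j=1}^M\sqrt{2\delta_\tau^2I(W;Z_j|T=\tau)}\Big],\tag{2}$$

where the MI refers to the meta-test task. We keep this term and improve the remainder.

**Definition III.1.** Let $\omega(a)=a\sqrt{\log(1/a)}$, with $\omega(0)=0$. For a probability measure $R\ll P'$, put $g=\mathrm dP/\mathrm dP'-\mathrm dR/\mathrm dP'$ and

$$S(P,R)=\int_0^\infty\big[\omega(P'(g>t))+\omega(P'(g<-t))\big]\,\mathrm dt.$$

For $I\ge0$, define

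$$\Phi(I)=\inf_{R\ll P'}\Big\{S(P,R)+\sqrt{\big(1+\mathrm{TV}(P,R)\big)\big(D(R\|P')+I\big)}\Big\}.$$

The choices $R=P$ and $R=P'$ give

$$\Phi(I)\le\min\Big\{\sqrt{D(P\|P')+I},\ \ S(P,P')+\sqrt{2I}\Big\}.\tag{3}$$

**Lemma III.1.** Let $(Y,U)$ have marginals $P\ll P'$ and $P_U$. If $X(y,u)$ has mean zero and is $\sigma^2$-sub-Gaussian under $P'\times P_U$, then

$$|\mathbb E[X(Y,U)]|\le\sqrt{2\sigma^2}\,\Phi\big(I(U;Y)\big).$$

*Proof:* See Appendix A. ∎

### B. Bound on the Average Transfer Meta-Generalization Gap

**Theorem III.1.** Under Assumption III.1, with $I_i=I(U;Y_i)$, we have $|\Delta|\le B_{\rm env}+B_{\rm task}$, where

$$B_{\rm env}=\sqrt{2\sigma^2}\Big[\sum_{i\le n}\alpha_i\Phi(I_i)+\sum_{i>n}\alpha_i\sqrt{I_i}\Big].\tag{4}$$

*Proof:* See Appendix A. ∎

Replacing $\Phi$ by the first entry in (3) gives exactly [1, Thm. III.1]. The second entry can be much smaller, as Section V shows.

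### C. Optimality for Each Pair of Environments

**Theorem III.2.** Fix environments with $P\ll P'$ and $P'$ nonatomic. Fix also $\sigma>0$, $\alpha$, and $I_1,\dots,I_N\in[0,\infty)$. There exist a loss, a base learner and a meta-learner that satisfy Assumption III.1 with $\delta_\tau=0$ and $I(U;Y_i)\le I_i$, and for which

$$|\Delta|\ge B_{\rm env}/20.$$

*Proof:* See Appendix B. ∎

Hence any bound on the environment-level gap in terms of the environments, $\sigma$ and the $I_i$ can improve on (4) by at most a constant factor, whichever divergence it uses. Nonatomicity can be arranged by attaching an independent uniform tag to each sample, which changes neither $S(P,P')$ nor $D(P\|P')$.

## IV. Soft-Bayes Meta-Aggregation for Transfer Meta-Learning

By Theorem III.2, the gap can contain a shift term that does not decay with $M$. We now show that the excess meta-risk can be made much smaller, by letting the data of the meta-test task take part in the choice of the hyperparameter.

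### A. Assumptions

**Assumption IV.1.** The loss takes values in $[0,1]$. As in the PAC-Bayesian setting of [1, Sec. IV], a hyper-prior $Q_U$ and priors $Q_{W|u}$ are given.

We no longer require $P\ll P'$. A *comparator* is a distribution $\rho$ on $\mathcal U$, which may depend on the environments but not on the data. With $\kappa(u,y)=D(P_{W|y,u}\|Q_{W|u})$, its complexities are

$$C(\rho)=D(\rho\|Q_U),\qquad K(\rho,H)=\mathbb E_{\rho\times H}[\kappa(U,Y)],$$

where $H$ is a law on data sets.

A *procedure* is any randomized map from $Y_{1:N}$ and the data set of a new task $T\sim P'_T$ to a model $W$. We measure its *transfer excess meta-risk* by

$$\mathcal E(\rho)=\mathbb E[L_g(W|T)]-\mathbb E_\rho[\mathcal L'_{g,t}(U)].\tag{5}$$

The benchmark in (5) is the comparator's training loss in the target environment. Using its test loss $\mathbb E_\rho[\mathcal L'_g(U)]$ instead changes (5) by at most $\sqrt{K(\rho,P')/(2M)}$. Indeed, for each $(u,\tau)$, [3, Thm. 1] bounds the difference by $\sqrt{I(W;Y|u,\tau)/(2M)}$. This MI is at most $\mathbb E[\kappa(u,Y)|\tau]$, and Jensen's inequality gives the claim.

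### B. The SBMA Algorithm

Fix $\alpha\in[0,1]$ and a probability mass function $\pi$ on countably many pairs $\theta=(\gamma,\eta)\in(0,\tfrac12]\times(0,1]$. Here $\gamma$ is a learning rate within tasks and $\eta$ is a learning rate across tasks. The hyperparameter of SBMA is a distribution $\xi$ on triples $(u,\gamma,\eta)$.

*Base learner.* Given $\xi$ and $y=(z_1,\dots,z_M)$, set $s_0\equiv1$. For $j=1,\dots,M$, let $q_j$ be the $w$-marginal of the probability measure proportional to

$$\eta\gamma\,s_{j-1}(w,\gamma)\,Q_{W|u}(\mathrm dw)\,\xi(\mathrm du,\mathrm d\gamma,\mathrm d\eta),$$

and set

$$h_j=\mathbb E_{q_j}[l(W,z_j)],\qquad s_j(w,\gamma)=s_{j-1}(w,\gamma)\big(1+\gamma(h_j-l(w,z_j))\big).$$

The output is $W\sim\frac1M\sum_jq_j$, and its target test loss is denoted by $\mathcal L'_g(\xi)$. Define

$$h_\xi(y)=\frac1M\sum_{j=1}^Mh_j,\qquad V_\xi(u,\gamma|y)=\mathbb E_{Q_{W|u}}[s_M(W,\gamma)].$$

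*Meta-learner.* Start from $\xi_1=Q_U\times\pi$. Processing a data set $y_t$ means setting

$$\xi_{t+1}(\mathrm du,\mathrm d\gamma,\mathrm d\eta)=\big(1-\eta+\eta V_{\xi_t}(u,\gamma|y_t)\big)\,\xi_t(\mathrm du,\mathrm d\gamma,\mathrm d\eta).\tag{6}$$

The order of processing is random. Call a string of labels "source" and "target" *admissible* if it has $a\le n$ source labels and $a'\le n'$ target labels; the empty string is included. Give it weight $\alpha^a(1-\alpha)^{a'}$, and let $\Lambda$ be the total weight of all admissible strings. SBMA draws an admissible string with probability proportional to its weight. It processes one unused data set of the indicated type for each label, and outputs the final state $\hat\xi$.

The normalizer $\Lambda$ acts as an effective number of tasks. It equals $n+1$ for $\alpha=1$ and $n'+1$ for $\alpha=0$. In general, as shown in Appendix D,

$$\frac1\Lambda\le2\Big(\frac{\alpha}{n+1}+\frac{1-\alpha}{n'+1}\Big).\tag{7}$$

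**Lemma IV.1.** Under Assumption IV.1, we have $\mathcal L'_g(\xi)=\mathbb E_{P'}[h_\xi(Y)]$, and for all $\xi,u,\gamma,y$,

$$h_\xi(y)-L_t(u|y)\le\gamma+\frac{\kappa(u,y)+\log V_\xi(u,\gamma|y)}{\gamma M}.\tag{8}$$

The update (6) preserves total mass. Moreover, for every finite sequence $(y_t)$, every $\rho$, and every $\theta=(\gamma,\eta)$ with $\pi(\theta)>0$,

$$\sum_t\mathbb E_\rho\log\big(1-\eta+\eta V_{\xi_t}(U,\gamma|y_t)\big)\le C_\theta:=C(\rho)+\log\frac1{\pi(\theta)}.\tag{9}$$

*Proof:* See Appendix C. ∎

### C. Bounds on the Transfer Excess Meta-Risk of SBMA

Let $\bar P=\alpha P+(1-\alpha)P'$. For a probability measure $H$ with $\eta H\le\bar P$, define

$$\Gamma_\theta(H)=\min\bigg\{\frac{C_\theta}{\eta\Lambda}+\frac1\eta\,\mathbb E_{\bar P}\,\mathrm{kl}\Big(\eta\frac{\mathrm dH}{\mathrm d\bar P}\Big\|\eta\Big),\ \ \frac{C_\theta}{\max\{1,\eta\Lambda\}}+\log\frac e\eta\bigg\}.\tag{10}$$

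**Theorem IV.1.** Under Assumption IV.1, for every comparator $\rho$ and every representation $P'=\sum_ap_aH_a$ as a finite mixture of probability measures, SBMA satisfies

$$\mathcal E(\rho)\le\sum_ap_a\min\bigg\{1,\ \inf_{\theta:\ \pi(\theta)>0,\ \eta H_a\le\bar P}\Big[\gamma+\frac{K(\rho,H_a)+\Gamma_\theta(H_a)}{\gamma M}\Big]\bigg\}.\tag{11}$$

*Proof:* See Appendix D. ∎

The mixture is used only in the analysis. Each part of the target environment is learned at a speed determined by how well the meta-training stream covers it. Both the shift and the hyperparameter complexity enter through $\Gamma_\theta$, and so both are divided by $M$.

To simplify (11), note that for $A>0$,

$$\min\Big\{1,\ \gamma_A+\frac A{\gamma_AM}\Big\}\le\min\Big\{1,\ 2\sqrt{\frac AM}\Big\},\qquad\gamma_A:=\min\Big\{\frac12,\sqrt{\frac AM}\Big\}.\tag{12}$$

**Corollary IV.2.** Suppose that $P'\le bP$, $C(\rho)\le C$ and $K(\rho,P')\le K$. With $\alpha=1$ and a suitable point mass $\pi$,

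$$\mathcal E(\rho)\le2\sqrt{\frac{K+\log(eb)+bC/(n+1)}M}.$$

*Proof:* Use (11) with the single component $P'$, $\eta=1/b$ and the second entry of (10). Then apply (12). ∎

This covers a target obtained by conditioning the source on an event of probability $1/b$, for which $D(P\|P')$ may be infinite.

### D. The Minimax Transfer Excess Meta-Risk

Fix $C\ge1$, $K\ge0$ and $d\in[0,1]$. Call a pair of environments together with a comparator *feasible* if

$$D(P\|P')\le d,\qquad C(\rho)\le C,\qquad K(\rho,P')\le K.$$

Define

$$\Psi=\sqrt{\frac1M\Big(K+\frac C{N+1}+\min\Big\{d,\frac C{n'+1}\Big\}\Big)}+d\min\bigg\{1,\sqrt{\frac C{M(1+n'd)}}\bigg\}.\tag{13}$$

**Theorem IV.3.** There are universal constants $c_1,c_2>0$ such that the following hold for all $n,n'\ge0$, $M\ge1$ and $(C,K,d)$ as above.

(i) There is a choice of $(\alpha,\pi)$, depending only on these six parameters, for which SBMA satisfies $\mathcal E(\rho)\le c_1\min\{1,\Psi\}$ in every feasible case under Assumption IV.1.

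(ii) There exist a loss, base learners and priors satisfying Assumption IV.1 for which every procedure has $\mathcal E(\rho)\ge c_2\min\{1,\Psi\}$ in some feasible case.

(iii) Consider only procedures that select $U\in\mathcal U$ from $Y_{1:N}$ and then run the given base learner $P_{W|Y,U}$. For these, (ii) holds with the lower bound

$$c_2\min\bigg\{1,\sqrt{\frac C{N+1}+\min\Big\{d,\frac C{n'+1}\Big\}}\bigg\},$$

whatever the value of $M$.

*Proof:* See Appendices E and F. ∎

The proof of (i) uses only that the squared Hellinger distance is at most $d$, so it also covers $D(P'\|P)\le d$. For $d=1$ it needs no condition on the shift. All lower bounds except $\sqrt{K/M}$ use comparators whose training and test losses coincide, so they hold for either benchmark.

For $n'=0$, the orders of the guarantees compare as follows. The first row takes $\log|\mathcal U|=C$, with every base learner of complexity at most $K$.

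| Result | Within task | Finite $N$ | Shift |
|---|---|---|---|
| [1, Thm. III.5] | $\sqrt{K/M}$ | $\sqrt{C/N}$ | $\sqrt d$ |
| [16], general bounded loss | $\sqrt{K/M}$ | $C/N$ | not treated |
| Theorem IV.3 | $\sqrt{K/M}$ | $\sqrt{C/(NM)}$ | $\sqrt{d/M}+d\min\{1,\sqrt{C/M}\}$ |

Part (iii) applies to both algorithms of [1], empirical and information meta-risk minimization. The gain in the last row therefore cannot come from a better analysis of either.

## V. Examples

In the first three examples each task is a point mass, so that $P$ and $P'$ can be identified with the task distributions.

*A missing subpopulation.* Let $P$ be $P'$ conditioned on a set of probability $1-\epsilon$. Then $\sqrt{D(P\|P')}$ and $\sqrt{\chi^2(P\|P')}$ are both at least $\sqrt\epsilon$, while

$$S(P,P')=\epsilon\sqrt{\log(1/\epsilon)}+\epsilon\sqrt{\log(1/(1-\epsilon))}.$$

The shift term of Theorem III.1 is thus almost the square of those in the KL bound of [1] and the $\chi^2$ bound of [7].

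*Infinite divergence.* On the positive integers, let $P'(k)=2^{-k}$, $H(k)=1/(k(k+1))$ and $P=(1-\epsilon)P'+\epsilon H$. Then $D(P\|P')=\infty$ for every $\epsilon>0$. However, $P'(\mathrm dH/\mathrm dP'>t)=O(1/(t\log^2t))$, so $S(H,P')<\infty$ and $S(P,P')=\epsilon S(H,P')=O(\epsilon)$.

*The gap need not decay with $M$.* Let $l(w,z)=z\in\{0,1\}$, and let the learners ignore the data. Suppose the task $z=1$ has probability $3/4$ in the source and $1/2$ in the target. With $\alpha=1$, the training loss exceeds the test loss by $1/4$ on average. All MI terms vanish, and $D(P\|P')$ does not depend on $M$. This rules out a bound on the gap of order $\sqrt{D(P\|P')/M}$, as stated in [13, Thm. 1].

*A large hyperparameter.* Let $n'=0$, $C=N$, $K=1$ and $d\le M^{-1/2}$. The bounds in the first two rows of the table are of constant order, even without shift, and so is the worst-case excess meta-risk of every selection rule. SBMA achieves $O(M^{-1/2})$.

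## VI. Conclusions

We have identified, up to constants, the effect of a meta-environment shift on two quantities. For the gap, the right measure is $S(P,P')$. For the excess meta-risk, the minimax rate is (13), and attaining it requires more than selecting a base learner.

Our results hold in expectation. Those of Section IV also assume bounded losses and use the PAC-Bayesian complexity $K$, which can give a larger within-task term than (2). The minimax tuning depends on $(C,K,d)$, and SBMA involves integrals that may be costly to compute. High-probability versions, a data-driven choice of $\alpha$, and fast within-task rates under the Bernstein condition of [16] are left open.

## Appendix A: Proofs of Lemma III.1 and Theorem III.1

Let $Q=P'\times P_U$. Apply (1) to $\pm\lambda X$ and to $\lambda|X|$, and optimize over $\lambda>0$. For every probability measure $J$, this gives

$$|\mathbb E_JX|\le\sqrt{2\sigma^2D(J\|Q)},\qquad\mathbb E_J|X|\le\sqrt{2\sigma^2(D(J\|Q)+\log2)}.\tag{14}$$

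Let $\mu_y=P_{U|Y=y}$ and $\iota(y)=D(\mu_y\|P_U)$, so that $\int\iota\,\mathrm dP=I:=I(U;Y)$. Fix $R$. We may assume that $I$, $S(P,R)$ and $D(R\|P')$ are finite.

With $g$ as in Definition III.1, we have $P=P\wedge R+g_+P'$ and $R=P\wedge R+g_-P'$. The joint law of $(Y,U)$ is therefore

$$P\otimes\mu=J+(g_+P')\otimes\mu-(g_-P')\times P_U,\tag{15}$$

where $J=(P\wedge R)\otimes\mu+(g_-P')\times P_U$. We integrate $X$ against the three terms in turn.

*First term.* The measure $J$ is a probability measure with $Y$-marginal $R$. Given $y$, its $U$-component is a mixture of $\mu_y$ and $P_U$, with weight $\mathrm d(P\wedge R)/\mathrm dR$ on $\mu_y$. By the chain rule and convexity,

$$D(J\|Q)\le D(R\|P')+I_0,\qquad I_0:=\int\iota\,\mathrm d(P\wedge R).$$

By (14), this term contributes at most $\sqrt{2\sigma^2(D(R\|P')+I_0)}$ in absolute value.

*Second term.* Put $A_t=\{g>t\}$, $a_t=P'(A_t)$ and $b_t=\int_{A_t}\iota\,\mathrm dP'$. Then

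$$g_+P'=\int_0^\infty a_tP'(\cdot|A_t)\,\mathrm dt,\qquad\int_0^\infty a_t\,\mathrm dt=\mathrm{TV}(P,R),\qquad\int_0^\infty b_t\,\mathrm dt=I-I_0.$$

When $a_t>0$, the divergence of $P'(\cdot|A_t)\otimes\mu$ from $Q$ is $\log(1/a_t)+b_t/a_t$. By (14) and the Cauchy–Schwarz inequality, the contribution is at most $\sqrt{2\sigma^2}$ times

$$\int_0^\infty\big(\omega(a_t)+\sqrt{a_tb_t}\big)\,\mathrm dt\le\int_0^\infty\omega(a_t)\,\mathrm dt+\sqrt{\mathrm{TV}(P,R)(I-I_0)}.$$

*Third term.* The same argument, with $P_U$ in place of $\mu$, gives $\sqrt{2\sigma^2}\int_0^\infty\omega(P'(g<-t))\,\mathrm dt$.

The second inequality in (14) shows in the same way that $|X|$ is integrable against all three terms, which justifies the use of Fubini's theorem. Finally, Cauchy–Schwarz gives

$$\sqrt{D(R\|P')+I_0}+\sqrt{\mathrm{TV}(P,R)(I-I_0)}\le\sqrt{(1+\mathrm{TV}(P,R))(D(R\|P')+I)}.$$

Taking the infimum over $R$ proves the lemma.

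For the theorem, set $X(y,u)=L_t(u|y)-\mathbb E[\mathcal L'_{g,t}(U)]$ under the first alternative of Assumption III.1(b), and $X(y,u)=L_t(u|y)-\mathcal L'_{g,t}(u)$ under the second. In both cases $X$ satisfies the hypothesis of the lemma, and

$$\Delta=\mathbb E[\mathcal L'_g(U)-\mathcal L'_{g,t}(U)]-\sum_i\alpha_i\mathbb E[X(Y_i,U)].$$

Use (2) for the first term, the lemma for $i\le n$, and (14) for $i>n$. ∎

## Appendix B: Proof of Theorem III.2

We use a standard symmetrization fact: if $f\ge0$ and $\Pr(f>x)\le e^{-x^2}$ for all $x\ge0$, then $f$ is $2$-sub-Gaussian. Indeed, $\mathbb Ef^{2k}\le k!$, so an independent copy $f'$ satisfies $\mathbb E(f-f')^{2k}\le2\,k!$. Hence

$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\mathbb Ee^{\lambda(f-f')}\le1+\sum_{k\ge1}\frac{2\,k!\,\lambda^{2k}}{(2k)!}\le e^{\lambda^2}.$$

By (3), $B_{\rm env}\le B_1+B_2$, where

$$B_1=\alpha\sqrt{2\sigma^2}\,S(P,P'),\qquad B_2=2\sigma\sum_i\alpha_i\sqrt{I_i}.$$

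We construct one problem with $|\Delta|\ge B_1/4$ and another with $|\Delta|\ge B_2/16$. The larger of these values is at least $(B_1+B_2)/20$. Both constructions use $l(w,z)=w\ge0$, so that $\delta_\tau=0$ and $\mathcal L'_g=\mathcal L'_{g,t}$.

*The shift term.* Let $g=\mathrm dP/\mathrm dP'-1$ and $F(y)=P'(g\ge g(y))$. Define $f=\mathbb 1\{g>0\}\sqrt{\log(1/F)}$, which is finite $P'$-almost surely. Since $P'(F\le v)\le v$, the function $f$ is $2$-sub-Gaussian under $P'$. On $\{g>t\}$ we have $F\le P'(g>t)$, and so

$$\mathbb E_Pf-\mathbb E_{P'}f=\int_0^\infty\!\!\int_{\{g>t\}}f\,\mathrm dP'\,\mathrm dt\ge\int_0^\infty\omega(P'(g>t))\,\mathrm dt.$$

Replacing $g$ by $-g$ treats the other half of $S(P,P')$, with the opposite sign. One of the two functions therefore has $|\mathbb E_Pf-\mathbb E_{P'}f|\ge S(P,P')/2$. Let $U$ be constant and $W=\sigma f(Y)/\sqrt2$. Then Assumption III.1 holds and $|\Delta|\ge B_1/4$.

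*The information term.* Put $a_i=\sqrt{2I_i}$ and $a=\sum_ia_i$, and choose an integer $L\ge2Ne^{a^2/2}$. Both $P$ and $P'$ are nonatomic. By Lyapunov's theorem that the range of a nonatomic finite-dimensional vector measure is convex [25, Thm. 5.5], the data sets can be partitioned into $L$ cells of mass $1/L$ under both laws.

Let $x(y)$ be the cell containing $y$. With $G$ standard Gaussian in $\mathbb R^L$ and $e_1,\dots,e_L$ the standard basis, set

$$U=G+\sum_ia_ie_{x(Y_i)},\qquad W=\frac\sigma{\sqrt8}\,\big(U_{x(Y)}\big)_+.$$

Comparing with the Gaussian law that omits the $i$th summand gives

$$I(U;Y_i)\le I\big(U;Y_i\,\big|\,(Y_j)_{j\ne i}\big)\le a_i^2/2=I_i.$$

For a fresh $Y\sim P'$, the variable $U_{x(Y)}$ is distributed as $G_1+\sum_ja_j\beta_j$, where the $\beta_j$ are independent Bernoulli$(1/L)$ variables, independent of $G_1$. For $t\ge0$,

$$\Pr(U_{x(Y)}>t)\le\tfrac12e^{-t^2/2}+\tfrac NL\,e^{-(t-a)_+^2/2}\le e^{-t^2/4},$$

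because $(t-a)_+^2\ge t^2/2-a^2$. Thus $(U_{x(Y)})_+$ is $8$-sub-Gaussian, and Assumption III.1(b) holds.

The variable $U_{x(Y_i)}$ has the same representation with $\beta_i$ replaced by $1$. For $b\ge0$ we have $\mathbb E(G_1+b+a_i)_+-\mathbb E(G_1+b)_+\ge a_i/2$. Therefore

$$|\Delta|\ge\frac\sigma{\sqrt8}\sum_i\alpha_i\Big(1-\frac1L\Big)\frac{a_i}2\ge\frac\sigma8\sum_i\alpha_i\sqrt{I_i}=\frac{B_2}{16}.\qquad∎$$

## Appendix C: Proof of Lemma IV.1

The distribution $q_j$ depends on $y$ only through $z_1,\dots,z_{j-1}$. Given the task $T$, it follows that $\mathbb E[h_j|T]=\mathbb E[\mathbb E_{q_j}L_g(W|T)\,|\,T]$. Averaging over $j$ and $T$ proves the first claim.

Since $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$,

$$\log s_M(w,\gamma)\ge\gamma\sum_j\big(h_j-l(w,z_j)\big)-M\gamma^2.$$

Applying (1) with $J=P_{W|y,u}$ and $Q=Q_{W|u}$ gives (8).

By the definition of $h_j$,

$$\int\eta\gamma\,s_{j-1}(w,\gamma)\big(h_j-l(w,z_j)\big)\,Q_{W|u}(\mathrm dw)\,\mathrm d\xi=0.$$

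Hence $\int\eta s_j\,\mathrm dQ_{W|u}\,\mathrm d\xi$ does not depend on $j$. In particular $\int\eta(V_\xi-1)\,\mathrm d\xi=0$, so (6) preserves mass.

The mass that the final state assigns to a fixed $\theta$ is therefore at most one:

$$\pi(\theta)\,\mathbb E_{Q_U}\prod_t\big(1-\eta+\eta V_{\xi_t}(U,\gamma|y_t)\big)\le1.$$

Applying (1) with $J=\rho$ and $Q=Q_U$ gives (9). ∎

## Appendix D: Proof of Theorem IV.1

*An auxiliary stream.* Draw infinitely many independent labels, each equal to "source" with probability $\alpha$. For each label, draw a fresh data set $\tilde Y_t$ from the indicated environment. The $\tilde Y_t$ are i.i.d. with law $\bar P$. Let $\xi_t$ be the state before $\tilde Y_t$ is processed, and let $\nu\le N+1$ be the first time at which the string of labels is not admissible.

Prefixes of admissible strings are admissible. Thus $\nu\ge t$ exactly when the first $t-1$ labels form an admissible string, and $\mathbb E\nu=\Lambda$. Also, $\tilde Y_t$ is independent of $(\xi_t,\mathbb 1\{\nu\ge t\})$. Summing over admissible strings gives, for bounded $\varphi$,

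$$\mathbb E\sum_{t\le\nu}\varphi(\xi_t,\tilde Y_t)=\Lambda\,\mathbb E\int\varphi(\hat\xi,y)\,\bar P(\mathrm dy).\tag{16}$$

Let $\lambda=\alpha/(n+1)+(1-\alpha)/(n'+1)$. Markov's inequality for the two label counts gives $\Pr(\nu\le t)\le t\lambda$. Hence $\Lambda\ge\sum_{t\ge0}(1-t\lambda)_+\ge1/(2\lambda)$, which is (7).

*One component.* Fix $\theta$ and $H$ with $\eta H\le\bar P$. Put

$$\phi=\eta\frac{\mathrm dH}{\mathrm d\bar P}\in[0,1],\qquad v_t=\mathbb E_\rho\log V_{\xi_t}(U,\gamma|\tilde Y_t),\qquad\Xi=\mathbb E\,\mathbb E_{\rho\times H}\log V_{\hat\xi}(U,\gamma|Y).$$

Since $|\log V_\xi|\le M\log2$, identity (16) yields

$$\mathbb E\sum_{t\le\nu}\phi(\tilde Y_t)\,v_t=\eta\Lambda\,\Xi.\tag{17}$$

We claim that $\Xi\le\Gamma_\theta(H)$.

On a two-point space, (1) reads $\phi\log V\le\log(1-\eta+\eta V)+\mathrm{kl}(\phi\|\eta)$. Average this over $\rho$, sum over $t\le\nu$, and use (9), which holds on every path. By (16) and (17),

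$$\eta\Lambda\,\Xi\le C_\theta+\Lambda\,\mathbb E_{\bar P}\,\mathrm{kl}(\phi\|\eta).$$

This gives the first entry of (10).

For the second entry, draw marks $m_t\sim\mathrm{Bernoulli}(\phi(\tilde Y_t))$, independently given the stream. For $m\in\{0,1\}$ we have $1-\eta+\eta V\ge\eta^m(1-\eta)^{1-m}V^m$. Together with (9), this gives

$$\sum_{t\le\nu}m_tv_t\le C_\theta\,\mathbb 1\Big\{\sum_{t\le\nu}m_t\ge1\Big\}+\sum_{t\le\nu}\Big[m_t\log\frac1\eta+(1-m_t)\log\frac1{1-\eta}\Big].$$

The indicator may be inserted because the left side is zero when no step is marked. If $\eta=1$, every step is marked and the terms containing $1-m_t$ are read as zero.

By (16), the expected number of marks is $\eta\Lambda$. Taking expectations and using $(1-\eta)\log\frac1{1-\eta}\le\eta$, we obtain

$$\eta\Lambda\,\Xi\le C_\theta\min\{1,\eta\Lambda\}+\eta\Lambda\log(e/\eta).$$

This proves the claim.

*Summing the components.* By Lemma IV.1,

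$$\mathcal E(\rho)=\sum_ap_a\,\mathbb E\,\mathbb E_{\rho\times H_a}\big[h_{\hat\xi}(Y)-L_t(U|Y)\big].$$

Each expectation is at most $1$. By (8) and the claim, it is also at most the bracket in (11) for every eligible $\theta$. ∎

## Appendix E: Proof of Theorem IV.3(i)

Since $\Psi$ is positive and continuous at $d=0$, it suffices to treat $d>0$. We write $\lesssim$ for inequality up to a universal constant.

*Case 1: $d\ge1/4$ or $d\ge C/(n'+1)$.* Take $\alpha=0$ and the single pair $(\gamma_A,1)$, where $A=K+C/(n'+1)$. Apply (11) with the single component $P'$ and the first entry of (10). By (12),

$$\mathcal E(\rho)\le\min\{1,2\sqrt{A/M}\}\lesssim\min\{1,\Psi\}.$$

In the last step, the contribution of $C/(n'+1)$ is absorbed by the first term of (13) if $d\ge C/(n'+1)$, and by the second term if $d\ge1/4$.

*Case 2: $d<1/4$ and $d<C/(n'+1)$.* Put

$$L=\min\{N+2,\ C/d\}>n'+1,\qquad1-\alpha=\frac{n'+1}L,\qquad p=2d.$$

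Since $L-n'-1\le n+1$, we have $\alpha/(n+1)\le1/L$. Then (7) gives $\Lambda\ge L/4$.

We split the target into a well-covered part and a remainder. Let $r=\mathrm dP'/\mathrm d\bar P$. The squared Hellinger distance is convex and is bounded by the KL divergence, so

$$\mathbb E_{\bar P}(\sqrt r-1)^2\le d.$$

Let $r_0=\min\{r,4\}$ and $m=1-\mathbb E_{\bar P}r_0$. From $(r-4)_+\le2(\sqrt r-1)^2$ we get $m\le p\le1/2$. Hence

$$H_0=\frac{r_0\bar P}{1-m},\qquad H_1=\frac{P'-(1-p)H_0}p$$

are probability measures, and $P'=(1-p)H_0+pH_1$. It follows that $K(\rho,H_0)\le2K$ and $K(\rho,H_1)\le K/p$.

Set $\eta_0=1/8$ and $\eta_1=(1-\alpha)p$. Then $\eta_0H_0\le\bar P$ and $\eta_1H_1\le(1-\alpha)P'\le\bar P$. Let $\pi$ be uniform on $\theta_a=(\gamma_{A_a},\eta_a)$ for $a\in\{0,1\}$, where

$$A_0=2K+42d+\frac{64C}L,\qquad A_1=\frac Kp+2\log\frac1d+\frac{7C}{1+n'd}.$$

These choices depend only on the six parameters, and $C_{\theta_a}\le C+\log2\le2C$.

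*The covered part.* Since $(r_0-1)^2\le9(\sqrt r-1)^2$,

$$\chi^2(H_0\|\bar P)=\frac{\mathrm{Var}_{\bar P}(r_0)}{(1-m)^2}\le36d.$$

Using $\mathrm{kl}(x\|\eta)\le(x-\eta)^2/(\eta(1-\eta))$ in the first entry of (10), we get

$$\Gamma_{\theta_0}(H_0)\le\frac{64C}L+\frac87\cdot36d.$$

Thus $K(\rho,H_0)+\Gamma_{\theta_0}(H_0)\le A_0$.

*The remainder.* We have $\eta_1\Lambda\ge(n'+1)d/2$, so $\max\{1,\eta_1\Lambda\}\ge(1+n'd)/3$. Also,

$$\frac1{\eta_1}=\frac L{2d(n'+1)}\le\frac1{d^2}\cdot\frac C{1+n'd}.$$

Since $1+\log x\le x$, this gives $\log(e/\eta_1)\le2\log(1/d)+C/(1+n'd)$. The second entry of (10) now yields $K(\rho,H_1)+\Gamma_{\theta_1}(H_1)\le A_1$.

By (11) and (12),

$$\mathcal E(\rho)\le2\sqrt{A_0/M}+p\min\{1,2\sqrt{A_1/M}\}.$$

Finally, use $C/L\le C/(N+1)+d$, $pK\le K$ and $p^2\log(1/d)\le4d$ to obtain

$$\mathcal E(\rho)\lesssim\sqrt{\frac{K+C/(N+1)+d}M}+d\min\bigg\{1,\sqrt{\frac C{M(1+n'd)}}\bigg\}.$$

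In the present case the right side equals $\Psi$. Since $\mathcal E(\rho)\le1$ always holds, the proof is complete. ∎

## Appendix F: Proof of Theorem IV.3(ii) and (iii)

It suffices to obtain each term of $\Psi$ separately, capped at one and up to a constant, and then to use the construction for the largest term. Throughout, $z=(x,b)\in\{1,\dots,k\}\times\{\pm1\}$, $w\in\{\pm1\}^k$ and $l(w,z)=\mathbb 1\{w_x\ne b\}$. Under the *null task* $\tau_0$, the sample is uniform and every $w$ has test loss $1/2$.

*The term $\sqrt{K/M}$.* Let $k=M$, and let both environments be concentrated on $\tau_0$. Take a single hyperparameter with a uniform prior on $w$, and put $\epsilon=\frac12\min\{1,\sqrt{K/M}\}$.

The base learner draws the coordinates of $W$ independently. If $x$ occurs in the data, $W_x$ agrees with the label of its first occurrence with probability $\frac12+\epsilon$. Otherwise $W_x$ is uniform. Then $\kappa\le4M\epsilon^2\le K$.

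The expected number of distinct inputs is at least $M/2$, so the average training loss is at most $\frac12-\frac\epsilon2$. Every procedure has test loss $\frac12$, and hence $\mathcal E\ge\epsilon/2$.

*The other terms.* We use Assouad's method [26, Ch. 2]. Let $k=\lfloor C\rfloor\ge C/2$ and $\mathcal U=\{\pm1\}^k$. Let $Q_U$ be uniform, and let $P_{W|y,u}=Q_{W|u}$ be the point mass at $u$. Every point-mass comparator has $C(\rho)\le C$ and $K(\rho,P')=0$.

For $v\in\{\pm1\}^k$ and $\epsilon\le1/2$, let the task $\tau_v$ have uniform $x$ and $\Pr(b=v_x|x)=(1+\epsilon)/2$. The source draws $\tau_v$ with probability $q$, and the target draws it with probability $p$. Otherwise each draws $\tau_0$. Against the point mass at $v$,

$$\mathcal E=\frac{p\epsilon}k\sum_{x=1}^k\Pr(W_x\ne v_x\,|\,T=\tau_v).$$

If $v$ and $v'$ differ in one coordinate, the divergence between single samples from $\tau_v$ and $\tau_{v'}$ is $\frac\epsilon k\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2/k$. Condition on the meta-test task being non-null. By convexity and additivity, the divergence between the laws of all data available to the procedure is at most $3M(1+nq+n'p)\epsilon^2/k$.

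Suppose that

$$\epsilon^2\le\min\Big\{\frac14,\ \frac k{6M(1+nq+n'p)}\Big\}.\tag{18}$$

Pinsker's inequality then bounds the total variation between these laws by $1/2$. On average over $v$, each coordinate is therefore wrong with probability at least $1/4$. Thus $\mathcal E\ge p\epsilon/4$ for some $v$. We make three choices.

1. Take $q=p=1$, with equality in (18). There is no shift, and the lower bound has order $\min\{1,\sqrt{C/((N+1)M)}\}$.
2. Take $q=0$, $p=1$, and the largest $\epsilon$ satisfying both (18) and $\epsilon^2\le d/M$. Then $D(P\|P')=-\frac M2\log(1-\epsilon^2)\le d$. The lower bound has order $\sqrt{\min\{d,C/(n'+1)\}/M}$.
3. Take $q=0$ and $p=d/2$, with equality in (18). Since $P'\ge(1-p)P$, we have $D(P\|P')\le-\log(1-p)\le d$. The lower bound has order $d\min\{1,\sqrt{C/(M(1+n'd))}\}$.

This proves (ii).

For (iii), take choices 1 and 2 with $\epsilon$ computed for $M=1$. Replace each environment by one whose tasks are point masses at a sample $z$, where $z$ is drawn from the original task. For any $M$, a data set now consists of $M$ copies of one sample. Hence $D(P\|P')$ and the information in $Y_{1:N}$ are the same as for $M=1$.

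A selection rule outputs $W=U$, which does not depend on the meta-test data. Its target test loss is therefore $\mathbb E[L_g(U|\tau_v)]$, and the two lower bounds for $M=1$ apply. This proves (iii). ∎
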